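# How often must a learner change its predictions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed classifier is updated as data accumulate, and every update changes some predictions. When labels are noisy, two nearly optimal classifiers can disagree on much of the population, so one might expect statistically efficient learning to change the same predictions again and again. We show that this can be avoided. For every class of VC dimension $d$ and every $\eta>0$, we construct an agnostic learner that, over its entire infinite run, changes each prediction at most once outside a set of mass $\eta$. For fixed $\eta$, its excess error after $n$ examples is $O(\sqrt{(d+\log\log n)/n})$, which is optimal. As a function of $\eta$ and the excess error $\varepsilon$, the minimax sample complexity is $\tilde\Theta(d/(\eta\varepsilon^2))$. Such guarantees are impossible in general for proper learners and for universally consistent rules.

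## 1 Introduction

Replacing a classifier by a more accurate one has a cost that accuracy does not measure. The fraction of predictions that change is called *churn* [13]. Changes that turn a correct prediction into a mistake are called *negative flips* [17]. Both disrupt the people and systems that rely on a model, and several studies report a trade-off between improving a model and keeping it compatible with its predecessors [1, 15, 16].

Existing guarantees for churn reduction compare a new model with the one it replaces [10, 13]. A deployed model, however, is updated many times. This leads to two questions:

> **Q1.** *Can a learner converge at the optimal statistical rate while its total churn, summed over all updates, stays bounded?*
>
> **Q2.** *How much data does it need if it must almost never take a change back?*

Without noise, the first question is easy. If we retrain whenever the sample size doubles, the errors decrease geometrically, and so does the churn. For intersection-closed classes, the closure algorithm even changes each prediction at most once [9]. In the agnostic setting both arguments fail, because nearly optimal classifiers need not be close to each other. Retraining at doubling times then bounds the churn up to time $n$ only by $O(\log n)$. We know of no earlier agnostic bound that is independent of both the horizon and the class.

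Related notions of stability do not settle these questions. Monotone learners ensure that the expected error never increases [3, 14], but they may replace a classifier by a very different one. Pointwise replicable learners make independent runs agree [18], but they do not compare the outputs at different sample sizes.

We answer both questions. Our starting point is that any proposed update can be trimmed, at a small cost in accuracy, until the following dichotomy holds: *either the update moves almost entirely toward the best classifier in the class, or it reveals how to beat that classifier.* Updates of the first kind are rarely reversed. After a substantial update of the second kind, the learner can soon outperform the whole class and stop updating.

Our learner overwrites classifiers on subsets of the domain. Such patches are used in bias bounties [6], and Hanneke, Larsen and Zhivotovskiy [8] use disagreements between nearly optimal classifiers to improve on empirical risk minimization. To obtain the sharp dependence on $\eta$, we also adapt two arguments from differential privacy [2, 7].

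## 2 Main results

Let $P$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $\mu$ on $\mathcal X$. Let $\mathcal H$ be a class of VC dimension $d\ge1$, satisfying the usual measurability conditions. We write

$$\operatorname{err}(f)=P(f(x)\ne y),\qquad \operatorname{opt}=\inf_{h\in\mathcal H}\operatorname{err}(h),\qquad \operatorname{dist}(f,g)=\mu(f\neq g).$$

A learner starts from a given classifier $g_0$, reads i.i.d. examples from $P$, and deploys a classifier $g_n$ after the $n$-th example. It is *proper* if every $g_n$ belongs to $\mathcal H$. Let $N(x)$ be the number of $n\geq1$ with $g_n(x)\ne g_{n-1}(x)$. The *total churn* and the *reversal mass* are

$$\operatorname{Churn}=\int N\,d\mu=\sum_{n\ge1}\operatorname{dist}(g_{n-1},g_n),\qquad \operatorname{Rev}=\int (N-1)_+\,d\mu .$$

The reversal mass counts every change to a prediction after the first one.

**Definition 1.** A learner is an *$(\eta,\delta)$-one-change learner with sample complexity $n(\cdot)$* if, for every $P$, both of the following hold with probability at least $1-\delta$:

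1. $\operatorname{err}(g_n)\le\operatorname{opt}+\varepsilon$ for all $\varepsilon\in(0,1)$ and all $n\ge n(\varepsilon)$.
2. $\operatorname{Rev}\le\eta$.

**Problem 1.** Determine whether every VC class has one-change learners, and find their optimal sample complexity.

Throughout, $\tilde O$ hides polylogarithmic factors in the dimension and in the reciprocals of the other parameters.

**Theorem 1.** *For every $\mathcal H$, every $g_0$, and all $\eta,\delta\in(0,1/2)$, there is an $(\eta,\delta)$-one-change learner whose sample complexity satisfies both*

$$n(\varepsilon)=O\!\left(\frac{\log^4(1/\eta)}{\eta^2}\cdot\frac{d+\log\log(4/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right)\tag{1}$$

*and*

$$n(\varepsilon)=\tilde O\!\left(\frac{d}{\eta\,\varepsilon^2}\right).\tag{2}$$

Ordinary agnostic learning, with a single output, already requires $\Omega(d/\varepsilon^2)$ examples [4]. Thus, for fixed $\eta$ and $\delta$, bound (1) loses only a constant factor and an additive iterated logarithm. In return, the whole sequence of updates causes almost no more disruption than a single update.

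**Corollary 1.** *With probability at least $1-\delta$, the learner of Theorem 1 satisfies, for every $n$,*

$$\sum_{k\le n}\operatorname{dist}(g_{k-1},g_k)\le\operatorname{dist}(g_0,g_n)+2\eta,$$

$$\sum_{k\le n}P\big(g_{k-1}(x)=y\ne g_k(x)\big)\le P\big(g_0(x)=y\ne g_n(x)\big)+\eta .$$

*On the same event, $\operatorname{Churn}\le1+\eta$, and the negative flips of all updates have total mass at most $\operatorname{opt}+\eta$.*

*Proof.* Suppose the prediction at $x$ changes $j$ times by time $n$. Then $j\le \mathbb 1\{g_0(x)\ne g_n(x)\}+2(j-1)_+$. At most $\mathbb 1\{g_0(x)=y\ne g_n(x)\}+(j-1)_+$ of these changes are negative flips. Integrating gives the two inequalities. The last claims follow from $N\le1+(N-1)_+$ and $\limsup_n\operatorname{err}(g_n)\le\operatorname{opt}$. ∎

The constant $1$ cannot be reduced, since $g_0$ may be wrong everywhere.

### 2.1 What cannot be improved

The next four results are proved in Appendix B, and all allow randomized learners. The first shows that (2) is tight up to logarithmic factors.

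**Proposition 1.** *Let $d\ge1$, $\eta\le1/8$ and $\delta\le1/16$. There are a class of VC dimension $d$ and a classifier $g_0$ for which every $(\eta,\delta)$-one-change learner has $n(\varepsilon)=\Omega(d/(\eta\varepsilon^2))$ for all $\varepsilon\le1/32$.*

The iterated logarithm in (1) is needed for finite churn, even when accuracy is required only at each time separately. The proof is a version of Farrell's argument for sequential tests [5].

**Proposition 2.** *Let $\mathcal X$ be a single point, and let $\mathcal H$ contain both classifiers. Suppose that, for all sufficiently large $n$ and all $P$, the excess error of $g_n$ exceeds $\frac13\sqrt{\ln\ln n/n}$ with probability at most $1/8$. If the labels are fair coins, then $\operatorname{Churn}=\infty$ with probability at least $1/2$.*

Proper learners cannot obtain a churn bound independent of the class, however slowly they converge.

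**Proposition 3.** *For every $d$ there is a class of VC dimension $d$ with the following property. If a proper learner satisfies $\limsup_n\Pr(\operatorname{err}(g_n)>\operatorname{opt}+\varepsilon)\le1/32$ for all $P$ and $\varepsilon>0$, then $\mathbb E\operatorname{Churn}\ge d/16$ for some $P$.*

Finally, some restriction on the comparison class is necessary. This is in contrast to monotone learning, which is compatible with universal consistency [3, 14].

**Proposition 4.** *Let $\mathcal X=[0,1]$, and suppose $\mathbb E\operatorname{err}(g_n)$ converges to the Bayes error for every $P$. Then there is a $P$ under which $\operatorname{Churn}=\infty$ almost surely.*

### 2.2 Examples and notation

Two examples illustrate the two sides of our dichotomy. In both, $g_0\equiv0$, and we identify a classifier with the set on which it predicts $1$.

**Example 1.** Let $\mu$ be uniform on $\{a,b,c\}$, and let $\mathcal H=\{\emptyset,\{a,b\},\{a,c\}\}$. The label at $a$ is strongly biased toward $1$. The labels at $b$ and $c$ have tiny biases of opposite signs. Both nonempty hypotheses are soon significantly better than $g_0$, but deploying the wrong one creates a change that must later be reversed. The safe update is $\{a\}$. It captures almost all the available gain, and it moves toward both candidates.

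**Example 2.** Let $\mu$ be uniform on $\{a,b\}$, and let $\mathcal H=\{\emptyset,\{a\},\{b\}\}$. Both labels are strongly, and almost equally, biased toward $1$. No nonempty update moves toward both candidates. Suppose the learner changes its prediction at $a$, although $\{b\}$ is slightly better. It need not reverse this change, because $\{a,b\}$ beats every member of $\mathcal H$.

For a classifier $g$ and a set $B$, let $g\oplus B$ be $g$ with its predictions flipped on $B$. The *gain* of this update is

$$\nu_g(B)=\operatorname{err}(g)-\operatorname{err}(g\oplus B)=P(x\in B,\ g(x)\ne y)-P(x\in B,\ g(x)=y).$$

The gain is additive over disjoint sets, and $|\nu_g(B)|\le\mu(B)$. Hats denote empirical quantities on the current batch of examples.

We use the following theorem of Li, Long and Srinivasan [11], in its relative-approximation form. Let a family of events have VC dimension at most $d$, and let $p,\rho,\delta\le1/2$. A sample of size $O\big((d\log(1/p)+\log(1/\delta))/(p\rho^2)\big)$ satisfies, with probability at least $1-\delta$,

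$$|\hat P(E)-P(E)|\le\rho\max\{P(E),p\}\quad\text{for every event $E$ in the family.}\tag{3}$$

The case $p=1/2$ is ordinary uniform convergence.

## 3 Trimming an update

In this section we fix a classifier $g$ and a class $\mathcal G$ of VC dimension at most $d$, and we write $\nu=\nu_g$. If we flip $g$ on $B$, then $B\cap\{f=g\}$ is the part of the update that moves away from $f$. We want this part to be either small or beneficial, for every $f\in\mathcal G$. We first achieve this with an absolute notion of smallness.

**Lemma 1 (cleaning).** *Suppose we are given a set $B$ and parameters with $\mu(B)\le\beta\le1$, $0<p\le\beta/2$ and $0<\rho\le1/8$. There is a procedure that, with probability at least $1-\delta$, returns $B'\subseteq B$ such that:*

- **(C1)** *$\nu(B\setminus B')\le6\rho(\beta+p)$.*
- **(C2)** *For every $f\in\mathcal G$, the set $C=B'\cap\{f=g\}$ satisfies $\mu(C)\le4p$ or $\nu(C)\ge\rho\mu(C)$.*

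*It can be implemented with either of the sample sizes*

$$O\!\left(\frac\beta p\cdot\frac{d\log(1/p)+\log(1/\delta)}{p\rho^2}\right)\qquad\text{and}\qquad\tilde O\!\left(\frac d{p\rho^2}\right).$$

*Proof.* We give the first implementation here and the second in Appendix A.

Start with $B'=B$. In each round, draw a fresh batch and look for $f\in\mathcal G$ such that $C=B'\cap\{f=g\}$ satisfies

$$\hat\mu(C)\ge2p\qquad\text{and}\qquad\hat\nu(C)\le3\rho\hat\mu(C).$$

If there is one, remove $C$ from $B'$. Otherwise return $B'$. Allow at most $\lfloor\beta/p\rfloor+1$ rounds.

The set $B'$ is fixed before each batch is drawn. Apply (3), with accuracy $\rho/2$, to the events $\{x\in C,\ g(x)=y\}$ and $\{x\in C,\ g(x)\ne y\}$, and take a union bound over rounds. With the stated sample size, we obtain with probability at least $1-\delta$ that

$$|\hat\mu(C)-\mu(C)|,\ \ |\hat\nu(C)-\nu(C)|\ \le\ \rho\max\{\mu(C),p\}$$

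in every round and for every $f$.

A removed set then has $\mu(C)\ge p$, so the procedure returns within the allowed number of rounds. It also has $\nu(C)\le3\rho\cdot\frac98\mu(C)+\rho\mu(C)\le5\rho\mu(C)$. The removed sets are disjoint, which gives (C1).

In the last round, any $C$ with $\mu(C)>4p$ has $\hat\mu(C)\ge\frac78\mu(C)\ge2p$. It must therefore have $\hat\nu(C)>3\rho\hat\mu(C)$. Hence $\nu(C)\ge(\frac{21}8-1)\rho\mu(C)$, which gives (C2). ∎

An absolute error $p$ per update would accumulate over infinitely many updates. We need the error to be proportional to the size of the update. This is affordable because a small update can tolerate a larger loss per unit of mass.

**Lemma 2 (trimming).** *Let $0<\gamma\le1/8$ and $0<\lambda\le1/2$. Given any set $A$, there is a procedure that, with probability at least $1-\delta$, returns $B\subseteq A$ such that:*

- **(T1)** *$\nu(B)\ge\nu(A)-36\lambda$.*
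- **(T2)** *For every $f\in\mathcal G$, the set $C=B\cap\{f=g\}$ satisfies $\mu(C)\le\gamma\mu(B)$ or $\nu(C)\ge\lambda\mu(C)$.*

*It can be implemented with either of the sample sizes*

$$O\!\left(\frac{d\log(1/\gamma)+\log(1/\delta)}{\gamma^2\lambda^2}\right)\qquad\text{and}\qquad\tilde O\!\left(\frac d{\gamma\lambda^2}\right).$$

*Proof.* For $\ell=0,1,\ldots$, put

$$\beta_\ell=2^{-\ell},\qquad p_\ell=\gamma\beta_\ell/16,\qquad\rho_\ell=\lambda(3/2)^\ell .$$

Start with $B=A$, and do the following at level $\ell$.

1. If $\rho_\ell>1/8$, return the empty set.
2. Replace $B$ by the output of Lemma 1 with parameters $\beta_\ell,p_\ell,\rho_\ell$.
3. Estimate $\mu(B)$ to within $\beta_\ell/8$ on a fresh batch. If the estimate is at least $3\beta_\ell/8$, return $B$. Otherwise go to the next level.

Give each of steps 2 and 3 failure probability $\delta_\ell=\delta2^{-\ell-2}$, and suppose that no step fails. Step 3 ensures that $\mu(B)\le\beta_\ell$ whenever level $\ell$ begins.

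By (C1), level $\ell$ loses gain at most $7\rho_\ell\beta_\ell=7\lambda(3/4)^\ell$. These losses sum to at most $28\lambda$. Returning the empty set loses at most a further $\beta_\ell<8\rho_\ell\beta_\ell\le8\lambda$. This proves (T1).

Property (T2) is trivial for the empty set. A set returned in step 3 has $\mu(B)\ge\beta_\ell/4$, so $4p_\ell\le\gamma\mu(B)$. Since $\rho_\ell\ge\lambda$, (T2) follows from (C2).

For the sample size, note that

$$\beta_\ell/p_\ell=16/\gamma,\qquad p_\ell\rho_\ell^2=(\gamma\lambda^2/16)(9/8)^\ell .$$

Both costs in Lemma 1 therefore decrease geometrically in $\ell$, up to polynomial factors in $\ell$, and they sum to the stated bounds. By Bernstein's inequality, step 3 needs $O(\log(1/\delta_\ell)/\beta_\ell)$ examples, which is dominated by the bound for step 2. ∎

## 4 Main arguments

### 4.1 The learner

Let $\gamma=c\,\eta/\log(1/\eta)$ and $K=\lceil\log_2(5/\gamma)\rceil$. We take the universal constant $c$ small enough that

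$$\gamma\le1/8\qquad\text{and}\qquad 8\gamma+24\gamma(K+1)\le\eta.\tag{4}$$

The learner works in phases $t=1,2,\ldots$, with accuracy $\lambda_t=2^{-t}$ and confidence parameter $\delta_t=\delta/(4t^2)$. It changes the deployed classifier only at the end of a phase. Put $G_0=g_0$. Unless the learner halts in phase $t$, it chooses a set $B_t$ and deploys $G_t=G_{t-1}\oplus B_t$.

For a classifier $f$, define

$$C_t(f)=B_t\cap\{f=G_{t-1}\},\qquad r_t(f)=\mu\big((B_1\cup\dots\cup B_t)\cap\{f\ne G_t\}\big).$$

Thus $C_t(f)$ is the part of update $t$ that moves away from $f$. The quantity $r_t(f)$ is the reversal mass that a switch from $G_t$ to $f$ would incur, with $r_0=0$.

*Applying patch $t$* to $f$ gives the classifier $f^{[t]}$ that equals $G_t$ on $B_t$ and $f$ elsewhere. Equivalently, $f^{[t]}=f\oplus C_t(f)$. Considering $B_t$ and its complement separately gives

$$\operatorname{err}(f^{[t]})=\operatorname{err}(f)-\nu_{G_{t-1}}(C_t(f)),\tag{5}$$

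$$\operatorname{dist}(f,G_t)=\operatorname{dist}(f,G_{t-1})-\mu(B_t)+2\mu(C_t(f)),\qquad r_t(f)\le r_{t-1}(f)+\mu(C_t(f)),\tag{6}$$

$$\operatorname{dist}(f^{[t]},G_t)\le\operatorname{dist}(f,G_{t-1}),\qquad r_t(f^{[t]})\le r_{t-1}(f).\tag{7}$$

Let $\mathcal H_t$ consist of all classifiers obtained from a member of $\mathcal H$ by applying at most $K$ of the patches $1,\ldots,t-1$, in increasing order. It contains $\mathcal H$, and it is a union of at most $t^K$ classes of VC dimension at most $d$. By Sauer's lemma, its VC dimension is at most $d_t=O(d+K\log t)$.

**Phase $t$.**

1. Draw a fresh batch, large enough that with probability at least $1-\delta_t$, every $f\in\mathcal H_t$ satisfies
$$|\widehat{\operatorname{err}}(f)-\operatorname{err}(f)|\le\lambda_t,\qquad|\hat r_{t-1}(f)-r_{t-1}(f)|\le\tfrac12\max\{r_{t-1}(f),8\gamma\}.$$
2. Call $f\in\mathcal H_t$ *admissible* if $\hat r_{t-1}(f)\le12\gamma$. Let $\hat f$ be an admissible classifier of least empirical error. If there is none, set $B_t=\emptyset$ and end the phase.
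3. If $\widehat{\operatorname{err}}(\hat f)\le\min_{h\in\mathcal H}\widehat{\operatorname{err}}(h)-2\lambda_t$, deploy $\hat f$ forever and halt.
4. Otherwise obtain $B_t$ by trimming $A=\{\hat f\ne G_{t-1}\}$. Use Lemma 2 on fresh examples, with $g=G_{t-1}$, $\mathcal G=\mathcal H_t$ and parameters $\gamma,\lambda_t,\delta_t$. Choose the implementation with the smaller sample size.

### 4.2 Proof of Theorem 1

The class $\mathcal H_t$ is fixed before phase $t$ begins. Since $2\sum_t\delta_t\le\delta$, all guarantees in steps 1 and 4 hold with probability at least $1-\delta$. We work on this event, and the rest of the proof is deterministic.

**A single phase.** By step 1, every $f\in\mathcal H_t$ with $r_{t-1}(f)\le8\gamma$ is admissible, and every admissible $f$ has $r_{t-1}(f)\le24\gamma$. Call $f\in\mathcal H_t$ a *witness for phase $t$* if

$$r_{t-1}(f)\le8\gamma\qquad\text{and}\qquad\operatorname{err}(f)\le\operatorname{opt}+\lambda_t .$$

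We record four facts.

- **(a)** Each phase adds at most $24\gamma$ to the reversal mass. Indeed, it changes predictions only inside $\{\hat f\ne G_{t-1}\}$, and $\hat f$ is admissible.
- **(b)** If the learner halts, its final classifier has error at most $\operatorname{opt}$. Indeed, $\operatorname{err}(\hat f)\le\min_{\mathcal H}\widehat{\operatorname{err}}-\lambda_t\le\operatorname{opt}$.
- **(c)** If phase $t$ has a witness, the classifier deployed at its end has error at most $\operatorname{opt}+39\lambda_t$. Indeed, $\operatorname{err}(\hat f)\le\operatorname{opt}+3\lambda_t$, and trimming costs at most $36\lambda_t$ by (T1).
- **(d)** If a witness has error at most $\operatorname{opt}-4\lambda_t$, the learner halts in phase $t$. Indeed, $\widehat{\operatorname{err}}(\hat f)\le\operatorname{opt}-3\lambda_t\le\min_{\mathcal H}\widehat{\operatorname{err}}-2\lambda_t$.

Fix $T$, and choose $h\in\mathcal H$ with $\operatorname{err}(h)\le\operatorname{opt}+\lambda_T$. From now on we consider only the phases $t\le T$ that are actually executed. We show that each has a witness, and that together they contribute at most $\eta$ to the reversal mass.

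For non-halting phases, put $u_i=\mu(C_i(h))$ and $U_t=\sum_{i\le t}u_i$. Call update $i$ a *detour* if $u_i>\gamma\mu(B_i)$. By (T2) and (5), every detour satisfies

$$\operatorname{err}(h^{[i]})\le\operatorname{err}(h)-\lambda_iu_i.\tag{8}$$

Let $\tau$ be the first non-halting phase $t$ for which some detour $i\le t$ has $\lambda_iu_i\ge\gamma\lambda_t$. Put $\tau=\infty$ if there is no such phase.

**Before $\tau$, the learner moves almost directly toward $h$.** Let $t<\tau$ be a non-halting phase. Every detour $i\le t$ has $u_i<\gamma2^{i-t}$, so detours contribute at most $2\gamma$ to $U_t$. Summing the identity in (6) gives $\sum_{i\le t}\mu(B_i)\le1+2U_t$. Therefore

$$U_t\le\gamma(1+2U_t)+2\gamma,\qquad\text{and so}\qquad U_t\le4\gamma .$$

By (6), $r_t(h)\le U_t\le4\gamma$. Hence $h$ is a witness for every phase up to and including $\tau$.

The changes at a point $x$ alternate between moving toward $h(x)$ and moving away from it. The number of changes after the first is thus at most twice the number that move away. It follows that the non-halting phases before $\tau$ contribute at most $8\gamma$ to the reversal mass.

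If $\tau=\infty$, only a halting phase can remain, and (a) and (4) give the required bound. So suppose $\tau$ is finite.

**At $\tau$, a better classifier becomes available.** We construct $f_\tau$ from $h$, using one patch, so that

$$\operatorname{err}(f_\tau)\le\operatorname{err}(h)-\gamma\lambda_\tau\qquad\text{and}\qquad r_\tau(f_\tau)\le5\gamma.\tag{9}$$

If $u_\tau>\gamma$, then update $\tau$ is itself a detour. Take $f_\tau=h^{[\tau]}$. Then (9) follows from (8), (7) and $r_{\tau-1}(h)\le4\gamma$.

If $u_\tau\le\gamma$, then $U_\tau\le5\gamma$. Take $f_\tau=h^{[i]}$, where $i$ is the detour in the definition of $\tau$. The error bound follows from (8). Now consider a previously changed point $x$ with $f_\tau(x)\ne G_\tau(x)$. Either $f_\tau(x)\ne h(x)$, so that $x\in C_i(h)$, or the last change at $x$ moved away from $h(x)$. In both cases $x\in\bigcup_{j\le\tau}C_j(h)$. Hence $r_\tau(f_\tau)\le U_\tau\le5\gamma$.

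**After $\tau$, the learner halts within $K$ phases.** For non-halting phases $\tau<t<\tau+K$, define recursively

$$f_t=\begin{cases}f_{t-1}&\text{if }\mu(C_t(f_{t-1}))\le\gamma\mu(B_t),\\[2pt] f_{t-1}^{[t]}&\text{otherwise.}\end{cases}$$

For $\tau<t\le\tau+K$, the classifier $f_{t-1}$ uses at most $t-\tau\le K$ patches, in increasing order. It therefore belongs to $\mathcal H_t$. By (T2) and (5), the error of $f_t$ never increases.

The potential

$$r_t(f_t)+2\gamma\operatorname{dist}(f_t,G_t)$$

never increases either. In the first case of the recursion, (6) bounds its increment by $\big(\gamma+2\gamma(-1+2\gamma)\big)\mu(B_t)\le0$. In the second case, (7) applies. By (9), the potential starts at no more than $7\gamma$. Hence $f_{t-1}$ is a witness for every phase $\tau<t\le\tau+K$.

If phase $t=\tau+K$ is reached, then

$$\operatorname{err}(f_{t-1})\le\operatorname{opt}+\lambda_t-\gamma2^K\lambda_t\le\operatorname{opt}-4\lambda_t,$$

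and the learner halts by (d). Thus every phase has a witness, and there are at most $K+1$ phases from $\tau$ onward. By (a) and (4), the reversal mass through phase $T$ is at most $8\gamma+24\gamma(K+1)\le\eta$.

Since $T$ was arbitrary, monotone convergence gives $\operatorname{Rev}\le\eta$. By (b) and (c), the excess error is at most $\varepsilon$ at all times after phase $t_\varepsilon=\lceil\log_2(39/\varepsilon)\rceil$, or after halting if that happens earlier.

**Sample size.** By (3), step 1 of phase $t$ needs

$$O\!\left(\frac{d_t+\log(1/\delta_t)}{\lambda_t^2}+\frac{d_t\log(1/\gamma)+\log(1/\delta_t)}{\gamma}\right)$$

examples. Together with Lemma 2, this bounds the length of the phase by both

$$O\!\left(4^t\,\frac{(d+K\log t)\log(1/\gamma)+\log(t/\delta)}{\gamma^2}\right)\qquad\text{and}\qquad\tilde O\!\left(\frac{4^t d}\gamma\right).$$

Summing over $t\le t_\varepsilon$ gives (1) and (2). ∎

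## 5 Conclusion

Label noise does not force a learner to keep revising its predictions. Every VC class can be learned at the optimal rate for finite churn, with total churn arbitrarily close to one in the worst case. Limiting the reversal mass to $\eta$ multiplies the worst-case sample complexity by $1/\eta$, up to logarithmic factors.

Our results are statistical. The learner solves constrained empirical optimization problems over $\mathcal H$, and we have not shown that an ordinary risk minimization oracle suffices. We also do not know whether the logarithmic factors in (2) can be reduced to the iterated logarithm of Proposition 2. Finally, the proof uses the fact that a changed binary prediction moves either toward a given classifier or away from it. With more labels a change can do neither, and the optimal multiclass churn remains open.

## References

[1] G. Bansal, B. Nushi, E. Kamar, D. Weld, W. Lasecki, and E. Horvitz. Updates in human-AI teams: Understanding and addressing the performance/compatibility tradeoff. *AAAI*, 2019.

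[2] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[3] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. *COLT*, 2022.

[4] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[5] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.

[6] I. Globus-Harris, M. Kearns, and A. Roth. An algorithmic framework for bias bounties. *FAccT*, 2022.

[7] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.

[8] S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. *FOCS*, 2024.

[9] D. Helmbold, R. Sloan, and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 1990.

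[10] H. Jiang, H. Narasimhan, D. Bahri, A. Cotter, and A. Rostamizadeh. Churn reduction via distillation. *ICLR*, 2022.

[11] Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 2001.

[12] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[13] M. Milani Fard, Q. Cormier, K. Canini, and M. Gupta. Launch and iterate: Reducing prediction churn. *NeurIPS*, 2016.

[14] V. Pestov. A universally consistent learning rule with a universally monotone error. *Journal of Machine Learning Research*, 2022.

[15] M. Srivastava, B. Nushi, E. Kamar, S. Shah, and E. Horvitz. An empirical analysis of backward compatibility in machine learning systems. *KDD*, 2020.

[16] F. Träuble et al. Backward-compatible prediction updates: A probabilistic approach. *NeurIPS*, 2021.

[17] S. Yan et al. Positive-congruent training: Towards regression-free model updates. *CVPR*, 2021.

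[18] G. Zhang. The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062, 2026.

## A Cleaning without a fresh batch in every round

We now give the second implementation of Lemma 1. It reuses one batch across all rounds and controls overfitting through differential privacy.

An algorithm is *$(\sigma,\omega)$-private* if replacing one input example changes the probability of any output event from $q$ to at most $e^\sigma q+\omega$. We need a relative-error form of the transfer theorem of Bassily et al. [2], which follows from their monitor argument.

**Lemma 3.** *Let $\sigma\le1/4$. Suppose a $(\sigma,\omega)$-private algorithm receives $m$ i.i.d. examples and outputs $J$ events. With probability at least $1-2\delta$, each of these events satisfies*

$$|\hat P(E)-P(E)|\le3\sigma P(E)+\xi,\qquad\text{where}\quad \xi=\frac{4\omega}\delta+\frac{4\ln(4J/\delta)}{\sigma m}.$$

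*Proof.* Run the algorithm on $R=\lceil1/\delta\rceil$ independent samples. Consider the pairs $(k,E)$ in which $E$ is empty or is an output of run $k$. There are at most $4J/\delta$ such pairs. Give each the utility $u(k,E)=\hat P_k(E)-e^{2\sigma}P(E)$.

Select $(k^*,E^*)$ with probability proportional to $\exp(\sigma mu/2)$. This is the exponential mechanism [12]. It is $(\sigma,0)$-private given the outputs of the runs, and its expected utility is within $2\ln(4J/\delta)/(\sigma m)$ of the maximum. The combined procedure is $(2\sigma,\omega)$-private.

Let $z_{kj}$ be example $j$ of sample $k$. Exchanging it with an independent example $z'$ gives

$$\Pr(k^*=k,\ z_{kj}\in E^*)\le e^{2\sigma}\Pr(k^*=k,\ z'\in E^*)+\omega .$$

Summing over $k$ and averaging over $j$ yields $\mathbb E\,u(k^*,E^*)\le R\omega$. Hence $\mathbb E\max u\le\xi/2$. Since $\max u\ge0$, Markov's inequality gives $\Pr(\max u>\xi)\le1/2$.

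If a single run produced a utility above $\xi$ with probability greater than $\delta$, then $\Pr(\max u>\xi)$ would be at least $1-1/e$, a contradiction. As $e^{2\sigma}-1\le3\sigma$, this bounds the upper deviation. The same argument with utility $e^{-2\sigma}P(E)-\hat P_k(E)$ bounds the lower deviation. ∎

**The procedure.** First draw $\tilde O(d/(\rho p))$ examples, and keep one member of $\mathcal G$ for each pattern of predictions on them. Call the resulting finite class $\mathcal G_0$. Sauer's lemma gives $\ln|\mathcal G_0|=\tilde O(d)$. Apply (3) to the disagreement sets $\{f\neq f'\}$, which have VC dimension $O(d)$. With probability at least $1-\delta$, every $f\in\mathcal G$ is then within distance $\rho p$ of its representative.

Next draw one fresh batch $(x_j,y_j)_{j\le m}$. Put $Z_j=1$ if $g(x_j)\ne y_j$, and $Z_j=-1$ otherwise. Start with $B'=B$. In each round the options are:

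- Stop. This option has score $m\rho p$.
- For $f\in\mathcal G_0$, remove $C=B'\cap\{f=g\}$ from $B'$. This option has score
$$\sum_{j:\,x_j\in C}(4\rho-Z_j)=m\big(4\rho\hat\mu(C)-\hat\nu(C)\big).$$

Choose an option with probability proportional to $\exp(\kappa\cdot\text{score})$. Stop after $m+1$ rounds in any case. The parameters are

$$\sigma=\rho/3,\qquad\omega=\delta\rho p/16,\qquad s=\ln(3/\omega),\qquad\kappa=\frac{\sigma}{4(3+4s)} .$$

**Privacy.** Each example is removed at most once, so the privacy loss does not grow with the number of rounds. We follow the private set cover analysis of Gupta et al. [7].

Fix $j$. We compare the law of the sequence of chosen options with its law when example $j$ is omitted from all scores. Let $q_i$ be the conditional probability, under the second law, that round $i$ removes $x_j$. This is zero if $x_j$ is not in the current set.

Including example $j$ multiplies the weights of exactly the options that remove $x_j$ by $e^w$, where $|w|\le2\kappa\le1/4$. The likelihood ratio of a sequence of options is therefore

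$$\frac{\exp(w\,\mathbb 1\{x_j\text{ is removed}\})}{\prod_i\big(1+(e^w-1)q_i\big)} .$$

Its logarithm has absolute value at most $2\kappa(1+2\sum_iq_i)$.

Under either law, round $i$ removes $x_j$ with conditional probability at least $q_i/2$. Thus

$$\mathbb 1\{x_j\text{ is not removed in the first $k$ rounds}\}\cdot\exp\Big(\tfrac12\sum_{i\le k}q_i\Big)$$

is a nonnegative supermartingale in $k$. If $\sum_iq_i>1+2s$, it exceeds $e^s$ just before the last round with $q_i>0$. By the maximal inequality, this has probability at most $e^{-s}=\omega/3$.

Outside this event, the logarithm of the likelihood ratio is at most $\sigma/2$ in absolute value. So each law is bounded by $e^{\sigma/2}$ times the other, plus $\omega/3$. Omitting an example and then inserting its replacement shows that the procedure is $(\sigma,\omega)$-private.

**Accuracy.** Put $J=2(|\mathcal G_0|+1)$. Choose $m=\tilde O(d/(p\rho^2))$ so that

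$$\frac{4\ln(4J/\delta)}{\sigma m}\le\frac{\rho p}4\qquad\text{and}\qquad(m+1)J\,e^{-\kappa m\rho p}\le\delta .$$

Consider the final sets $B\setminus B'$ and $B'\cap\{f=g\}$ for $f\in\mathcal G_0$. Split each into two events according to whether $g$ is correct, and apply Lemma 3. With probability at least $1-2\delta$, each of these sets $C$ satisfies

$$|\hat\mu(C)-\mu(C)|,\ \ |\hat\nu(C)-\nu(C)|\ \le\ \rho(\mu(C)+p).\tag{10}$$

By the second condition on $m$, with probability at least $1-\delta$ every chosen option has a score greater than the maximum score minus $m\rho p$. Each removal then has a positive score, so it removes a sample point. Hence the procedure chooses to stop within $m+1$ rounds.

Summing the scores of the removals gives $\hat\nu(B\setminus B')\le4\rho\hat\mu(B\setminus B')$. Together with (10) and $\rho\le1/8$, this gives (C1).

When the procedure stops, every score is below $2m\rho p$. For $f_0\in\mathcal G_0$ and $C_0=B'\cap\{f_0=g\}$, inequality (10) therefore gives

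$$\nu(C_0)\ge\tfrac52\rho\mu(C_0)-\tfrac72\rho p .$$

Now let $f\in\mathcal G$ have representative $f_0$. The set $C=B'\cap\{f=g\}$ differs from $C_0$ by mass at most $\rho p$, so $\nu(C)\ge\frac52\rho\mu(C)-5\rho p$. This is at least $\rho\mu(C)$ when $\mu(C)>4p$, which proves (C2). Replacing $\delta$ by $\delta/4$ completes the proof of Lemma 1. ∎

## B Proofs of the lower bounds

We say that a point has *bias* $s$ if its label is $1$ with probability $(1+s)/2$. Predicting its less likely label costs $|s|$ per unit of mass.

### B.1 Proof of Proposition 1

Let $m=\lfloor1/(4\eta)\rfloor\ge2$, and let $\mu$ be uniform on $[d]\times[m]$. Let $\mathcal H$ consist of the classifiers with exactly one zero in each of the $d$ rows. Its VC dimension is $d$. Take $g_0\equiv0$ and $a=16\varepsilon\le1/2$.

For $v\in[m]^d$, let $P_v$ give bias $-a$ to the points $(j,v_j)$ and bias $a$ to all others. Call these points negative and positive, respectively. The Bayes classifier belongs to $\mathcal H$.

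Suppose that $n=n(\varepsilon)\le dm/(48a^2)$. Under each $P_v$, the expected fraction of points at which $g_n$ differs from the Bayes classifier is at most $\varepsilon/a+\delta\le1/8$. At least half of the points are positive. So $g_n$ predicts $1$ at a uniformly chosen positive point with probability at least $3/4$.

Draw $v$ and $j$ uniformly, and obtain $v'$ by changing $v_j$ to a uniformly chosen different value. The KL divergence between $P_v$ and $P_{v'}$ is at most $6a^2/(dm)$. By Pinsker's inequality, the laws of the first $n$ examples are within total variation distance $1/4$.

Given $v'$, the point $(j,v_j)$ is a uniform positive point of $P_{v'}$. It follows that, under $P_v$ and on average over $v$, the expected fraction of negative points at which $g_n$ predicts $1$ is at least $1/2$.

On the success event of Definition 1, the learner eventually predicts $0$ at each such point. Each one then contributes at least $1/(dm)$ to the reversal mass, so their fraction is at most $\eta m\le1/4$. The expected fraction is thus at most $1/4+\delta<1/2$, a contradiction. Hence $n(\varepsilon)>dm/(48a^2)=\Omega(d/(\eta\varepsilon^2))$. ∎

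### B.2 Proof of Proposition 2

Let $\Pr_0$ denote probability under fair labels, and suppose the churn is finite with probability greater than $1/2$. Then there are a label $b$ and a time $n_*$ such that

$$\Pr\nolimits_0(g_n=b\text{ for all }n\ge n_*)\ge1/4 .$$

For large $j$, put $n_j=2^{j^2}$ and $\theta_j=\frac23\sqrt{\ln\ln n_j/n_j}$. Under $\Pr_j$, let the label equal $b$ with probability $(1-\theta_j)/2$. Consider the disjoint events

$$A_j=\{g_n=b\text{ for }n_*\le n\le n_{j-1},\ \text{ and }g_{n_j}\ne b\}.$$

Since $n_{j-1}\theta_j^2\to0$, the laws of the first $n_{j-1}$ examples under $\Pr_0$ and $\Pr_j$ are within total variation distance $o(1)$. The accuracy assumption gives $\Pr_j(g_{n_j}=b)\le1/8$. Hence $\Pr_j(A_j)\ge1/16$ for large $j$.

By Cauchy–Schwarz and $n_j\theta_j^2\le\ln j$,

$$\Pr\nolimits_j(A_j)^2\le(1+\theta_j^2)^{n_j}\Pr\nolimits_0(A_j)\le j\Pr\nolimits_0(A_j).$$

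Thus $\sum_j\Pr_0(A_j)=\infty$, which is impossible for disjoint events. ∎

### B.3 Proof of Proposition 3

Let $\mathcal X$ be the disjoint union of $[d]$ and $\{0,1\}^d$, with mass $1/2$ spread uniformly on each part. For $v\in\{0,1\}^d$, define $h_v(i)=v_i$ on $[d]$ and $h_v(z)=\langle v,z\rangle\bmod2$ on the cube. This class has VC dimension $d$, and distinct members are at distance at least $1/4$.

We choose biases $a_1\ge a_2\ge\cdots>0$ and times $0=n_0<n_1<\cdots$ inductively, starting from $a_1=1/2$. Let $P_v^i$ give bias $(2v_j-1)a_j$ to each point $j\le i$, and bias zero to all other points. By the assumption on the learner, we can choose $n_i$ so that $\Pr(g_{n_i}(i)\ne v_i)\le1/16$ under every $P_v^i$. Then put $a_{i+1}=\min\{a_i,1/(16n_i)\}$.

The laws of the first $n_i$ examples under $P_v^i$ and $P_v^d$ are within total variation distance $1/16$. Draw $v$ uniformly and run the learner on $P_v^d$. Since $P_v^{i-1}$ does not depend on $v_i$, we obtain

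$$\Pr(g_{n_{i-1}}(i)\ne v_i)\ge7/16\qquad\text{and}\qquad\Pr(g_{n_i}(i)\ne v_i)\le1/8 .$$

So $g_{n_{i-1}}$ and $g_{n_i}$ are distinct hypotheses with probability at least $5/16$. The expected churn is at least $5d/64\ge d/16$ on average over $v$, and hence for some $v$. ∎

### B.4 Proof of Proposition 4

Let $\mu$ be uniform on $[0,1]$, and let $X\sim\mu$ be an independent test point. Put $a_i=4^{-i}$. Let $b_i$ be $1$ for even $i$ and $0$ for odd $i$.

We construct random bias functions $s_i$, each with finitely many possible values, and nested unions of dyadic intervals $R_i$ with $s_i=(-1)^ia_i$ on $R_i$. Start with $R_1=[0,1]$.

Given the law of $s_i$, consistency lets us choose a time $n_i>n_{i-1}$ such that, when the data are generated from $s_i$,

$$\Pr\big(X\in R_i,\ g_{n_i}(X)\ne b_i\big)\le2^{-i}.\tag{11}$$

Choose a dyadic partition that refines all previous ones and is so fine that $n_i$ uniform points fall in distinct cells with probability at least $1-2^{-i}$. Treat the cells in $R_i$ independently. With probability $p_i=(a_i+a_{i+1})/(1+a_{i+1})$, set $s_{i+1}=(-1)^i$ on the cell. Otherwise put the cell in $R_{i+1}$, with bias $(-1)^{i+1}a_{i+1}$. Outside $R_i$, keep $s_{i+1}=s_i$. The choice of $p_i$ preserves the conditional mean of the bias.

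The pointwise limit $s=\lim_is_i$ exists. Given $s_i$, it has mean $s_i$, and its restrictions to different cells are independent. Therefore, when the first $n_i$ points fall in distinct cells, labels generated from $s$ and from $s_i$ have the same conditional law given $s_i$ and the points. With data generated from $s$, the probability in (11) is thus at most $2^{1-i}$.

Let $R=\bigcap_iR_i$. By the Borel–Cantelli lemma, almost surely on $\{X\in R\}$ we have $g_{n_i}(X)=b_i$ for all large $i$, and hence $N(X)=\infty$. Also, $\Pr(X\in R)\ge1-\sum_ip_i\ge1/3$. By Fubini's theorem, some realization of $s$ has $\mu(R)>0$ and, almost surely, $N=\infty$ almost everywhere on $R$. The corresponding distribution has infinite churn. ∎
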